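\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bPhi}{\overline{\Phi}}

\begin{document}

\begin{frontmatter}

\title{Convexity of the first passage laws of Ornstein-Uhlenbeck type processes and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the first passage time, on a finite time interval and through an absolutely continuous threshold, of the solution of a linear stochastic differential equation with additive noise. We prove that the laws generated by integrable deterministic inputs form a convex set, also under any pointwise upper constraint on the input. More generally, let the input be a stochastic drift, independent of the noise, whose modulus is dominated by a deterministic integrable function. Then exactly one integrable deterministic input gives the same first passage law, and it never exceeds the spike-triggered average of the drift. No smoothness is assumed. The proof rests on a comparison principle in the dispersive order. For Brownian motion and a constant threshold, the conclusion fails for some drift under every nonincreasing envelope that is not integrable, and it can fail for drifts of arbitrarily small $L^2$ norm. As an application, for convex costs of the firing time law of a leaky integrate-and-fire neuron, every local minimizer among the inputs satisfying an upper constraint is global.
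\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Sec.1}

Many random events are modelled as the first time at which a noisy signal reaches a threshold. A basic model for the signal is the equation
\begin{equation}\label{sde}
dX(t)=[a(t)X(t)+z(t)]dt+\sigma dW(t),\qquad X(0)=x_0,
\end{equation}
where the process $z$ is independent of the Brownian motion $W$. In neuronal modeling $X$ is the membrane potential, $z$ is the synaptic input, and the first passage time $\tau$ is the firing time. When $z$ is a deterministic function $f$, the solution $X^f$ is a Gauss-Markov process of Ornstein-Uhlenbeck (OU) type, and its first passage law can be studied by integral equations (\cite{BNR}, \cite{DiNardo}, \cite{Peskir}). When $z$ is random, $X$ is in general neither Gaussian nor Markov.

For this reason Ascione, D'Onofrio, Kostal and Pirozzi \cite{ADKP} proposed to replace $X$ by a process $X^f$ with $f\in L^1(0,T)$. They determined the best $f$ for costs that compare trajectories; for the quadratic cost it is $\E[z(t)]$. Their motivation was the first passage time, which they left for future work. Here we compare the first passage laws themselves. The law of $\tau$ is a mixture of laws generated by deterministic inputs, so the question is whether the family of these laws is convex.

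We prove that it is, in the whole class $L^1(0,T)$. More generally, if $|z|\le h$ for a deterministic $h\in L^1(0,T)$, then there is a unique $f\in L^1(0,T)$ for which $X^f$ has \emph{exactly} the first passage law of $X$, and
\begin{equation}\label{introsta}
f(t)\le \E[z(t)\mid \tau=t]\qquad\text{for almost every }t.
\end{equation}
The right-hand side is the spike-triggered average of the input at lag zero. By \eqref{introsta}, convexity survives any upper constraint on the input. Constraints from below are not preserved, and the integrability of $h$ cannot be dropped.

Our question is related to Shiryaev's inverse first passage problem. Every law on $(0,+\infty]$ is the law of the hitting time of a lower semicontinuous boundary \cite{Anulova}, which is essentially unique (\cite{CCCS}, \cite{EJ}, \cite{KK}). However, this boundary comes from an input only if it is absolutely continuous. The regularity theorem of \cite{CCS} asks for a continuous density that is positive up to the time $t=0$, and for further H\"older regularity in order to differentiate the boundary. The first condition never holds in our setting, where the process starts below the threshold, and we assume nothing that would give the second. Inputs that produce a prescribed law are computed numerically in \cite{LSZ}, and expansions of the law along Cameron-Martin perturbations of the boundary are given in \cite{Liang}. Other matching results use a random starting point \cite{JKV} or a state-dependent drift \cite{Gyongy}, and so leave the OU class. We are not aware of earlier results on convexity, or of a bound such as \eqref{introsta}.

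The main tool is a comparison principle: given survival, the process with deterministic input is less dispersed than the one with stochastic drift. Its ingredients are classical. We use the variation diminishing property of the Gaussian kernel \cite{Karlin}, as in the theory of the dispersive order \cite{LT} and in stretching arguments for travelling waves \cite{Bramson}, together with the discretization of \cite{Anulova} and \cite{EJ}. The new point is to impose the comparison for all random translations at once, which makes it stable under killing at a random boundary.

The paper is organized in this way:
\begin{itemize}
\item Section \ref{Sec.2} reduces the problem to Brownian motion and collects some preliminary facts;
\item Section \ref{Sec.3} contains the main results and their proofs;
\item Section \ref{Sec.4} gives examples on the role of the assumptions;
\item Section \ref{Sec.5} applies the results to a neuron in a network and to the control of its firing time;
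\item Section \ref{Sec.6} contains some concluding remarks.
\end{itemize}

\section{The linear equation and its first passage laws}\label{Sec.2}

\subsection{The OU class}

Fix $T<+\infty$, $a\in L^1(0,T)$, $\sigma>0$, $x_0\in\R$ and an absolutely continuous threshold $S:[0,T]\to\R$ with
\[
d:=S(0)-x_0>0.
\]
Put $A(t)=\int_0^ta(s)ds$. A \emph{stochastic drift} is a jointly measurable process $z$, independent of $W$, with paths in $L^1(0,T)$. For the solution of \eqref{sde} we set
\[
\tau=\inf\{t\in[0,T]:X(t)\ge S(t)\},\qquad \inf\emptyset=+\infty,
\]
and we denote by $\mu$ the law of $\tau$ on $[0,T]\cup\{+\infty\}$.

For a deterministic input $f\in L^1(0,T)$ we write $X^f$, $\tau^f$ and $\mu^f$. The processes $X^f$ form the class $OU(a,\sigma,x_0)$ of \cite{ADKP}. We denote by $g^f(t)$ the right derivative of $t\mapsto\bP(\tau^f\le t)$. By Lemma \ref{expansion} below, it is positive for almost every $t$. Substituting the path of $z$ for $f$ gives random objects $\mu^z$ and $g^z$, and $\mu=\E[\mu^z]$ by independence. We define the conditional mean in \eqref{introsta} by Bayes' formula:
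\begin{equation}\label{sta}
z^*(t)=\frac{\E[z(t)g^z(t)]}{\E[g^z(t)]}.
\end{equation}

\subsection{Reduction to Brownian motion}

Let $\rho(t)=\sigma^2\int_0^te^{-2A(s)}ds$, a $C^1$ function with positive derivative. There is a standard Brownian motion $B$ on $[0,+\infty)$, independent of $z$, such that $B(\rho(t))=\sigma\int_0^te^{-A(s)}dW(s)$. Define $\gamma_f$ on $[0,\rho(T)]$ by
\[
\gamma_f(\rho(t))=e^{-A(t)}S(t)-x_0-\int_0^te^{-A(s)}f(s)ds.
\]
Then
\begin{align}
S(t)-X^f(t)&=e^{A(t)}\big[\gamma_f(\rho(t))-B(\rho(t))\big],\label{red1}\\
\rho'(t)\gamma_f'(\rho(t))&=e^{-A(t)}\big[S'(t)-a(t)S(t)-f(t)\big]\quad\text{a.e.}\label{red2}
\end{align}
Thus $f\mapsto\gamma_f$ is a bijection from $L^1(0,T)$ onto the absolutely continuous functions on $[0,\rho(T)]$ with initial value $d$. Up to the time change, $\tau^f$ is the time at which $B$ hits $\gamma_f$.

\subsection{The inverse first passage problem}

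Let $p(r,x)=(2\pi r)^{-1/2}e^{-x^2/(2r)}$ and $\bPhi(x)=\int_x^{+\infty}p(1,y)dy$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

A \emph{boundary} is a lower semicontinuous function $\gamma:(0,+\infty)\to(-\infty,+\infty]$ such that $\tau_\gamma=\inf\{t>0:B(t)\ge\gamma(t)\}$ is almost surely positive. We put
\begin{gather*}
Q_\gamma(t)=\bP(\tau_\gamma>t),\qquad U_\gamma(t,x)=\bP(\tau_\gamma>t,\ B(t)\le x),\\
V_\gamma(t,y)=\bP(\tau_\gamma>t,\ \gamma(t)-B(t)\le y).
\end{gather*}
Random boundaries are always independent of $B$. For a random boundary $c$, the quantities $Q_c,U_c,V_c$ are computed with $c$ frozen, so they are random.

A boundary is \emph{regular} if it extends to a continuous real function on $[0,+\infty)$ with $\gamma(0)=d$. In this case $Q_\gamma$ is continuous. Since the Wiener measure has full support, $Q_\gamma$ is also positive and strictly decreasing, and $V_\gamma(t,y)>0$ for $t,y>0$.

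If $\gamma$ is lower semicontinuous on $[0,+\infty)$ and $\gamma(0)=d$, then
\begin{equation}\label{notouch}
\bP\Big(\max_{[0,t]}(B-\gamma)=0\Big)=0.
\end{equation}
Indeed $B<\gamma$ near $0$, and for $s>0$ the maximum over $[s,t]$ is the sum of $B(s)$ and an independent variable.

We use the following result of Ekstr\"om and Janson \cite[Theorems 2.3, 2.5 and 2.6]{EJ}.

\begin{thm}\label{EJ}
Let $Q:[0,+\infty)\to(0,1]$ be nonincreasing and right-continuous, with $Q(0)=1$. There is a unique boundary $\gamma$ with $Q_\gamma=Q$. It satisfies $U_\gamma(t,x)<Q(t)$ for $x<\gamma(t)$, and
\[
U_\gamma(t,x)=\inf_{\eta}\E\big[Q(t-\eta)1_{\{\eta<t\}}+1_{\{\eta=t,\ x+B(t)\ge0\}}\big],
\]
where $\eta$ ranges over the stopping times with values in $[0,t]$.
\end{thm}

In particular, for two such boundaries,
\begin{equation}\label{lip}
|U_{\gamma_1}(t,x)-U_{\gamma_2}(t,x)|\le\sup_{[0,t]}|Q_{\gamma_1}-Q_{\gamma_2}|.
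\end{equation}

Now let $\gamma$ be regular and fix $t>0$. Put $\Delta_\gamma(r)=\gamma(t)-\gamma(t-r)$, and let $m_\gamma$ be the law of $t-\tau_\gamma$ restricted to $(0,t)$. The function
\begin{equation}\label{fortet}
v_\gamma(y)=p(t,\gamma(t)-y)-\int p(r,\Delta_\gamma(r)-y)\,m_\gamma(dr)
\end{equation}
is continuous for $y\ne0$. By the strong Markov property at $\tau_\gamma$, it is the density of $V_\gamma(t,\cdot)$. In particular it vanishes for $y<0$, which is Fortet's equation (see \cite{Peskir}).

\begin{lem}\label{lines}
Let $\gamma$ be regular, $t>0$ and $M\ge0$.
\begin{itemize}
\item[(a)] If $\Delta_\gamma(r)\le Mr$ for all small $r$, then $\liminf_{y\downarrow0}V_\gamma(t,y)/y^2>0$.
\item[(b)] If $|\Delta_\gamma(r)|\le Mr$ for all $r\le t$, then $m_\gamma((0,r])\le Cr$ for all $r>0$, where $C$ depends only on $d,t,M$.
\end{itemize}
\end{lem}

\begin{proof}
A Brownian bridge of duration $r$, whose endpoints are at distances $y_0$ and $y$ below a line, avoids the line with probability $1-e^{-2y_0y/r}$.

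In case (a), the line $s\mapsto\gamma(t)-M(t-s)$ lies below $\gamma$ on some interval $[t_0,t]$ with $0<t_0<t$. With positive probability, $\tau_\gamma>t_0$ and $B(t_0)$ is below this line at a distance between $1$ and $2$. The bridge formula then gives $v_\gamma(y)\ge\kappa y$ for $0<y\le1$.

In case (b), we may take $r\le t/2$. The line $s\mapsto\gamma(t)+M(t-s)$ lies above $\gamma$ on $[0,t]$ and starts in $[d,d+2Mt]$. Hence the surviving paths have density at most $Cy$ at time $t-r$ and at distance $y$ below this line. To hit $\gamma$ by time $t$ they must rise by at least $y-2Mr$. Therefore $m_\gamma((0,r])\le C\,\E[(\max_{[0,r]}B+2Mr)^2]\le Cr$.
\end{proof}

Finally, if a measure $m$ satisfies $m((0,r])\le Cr$ for all $r$, then summing over dyadic intervals gives
\begin{equation}\label{dyadic}
\int_{(0,\ell]}r^{-1/2}m(dr)\le C\ell^{1/2},\qquad \int_{(\ell,+\infty)}r^{-3/2}m(dr)\le C\ell^{-1/2}.
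\end{equation}

\section{Existence of the exact input and convexity}\label{Sec.3}

\subsection{The main results}

Recall that a law with quantile function $q_1$ is \emph{less dispersed} than a law with quantile function $q_2$ if $q_2-q_1$ is nondecreasing.

\begin{thm}\label{main}
Let $z$ be a stochastic drift. Suppose that there is a deterministic $h\in L^1(0,T)$ such that, almost surely, $|z|\le h$ almost everywhere. Then there is a unique $f\in L^1(0,T)$ with $\mu^f=\mu$. Moreover:
\begin{itemize}
\item[(i)] for almost every $t$ we have $g^f(t)=\E[g^z(t)]\in(0,+\infty)$ and $f(t)\le z^*(t)$;
\item[(ii)] for every $t\in[0,T]$,
\[
\int_0^te^{-A(s)}\,\bP(\tau>s)\,\big(f(s)-\E[z(s)\mid\tau>s]\big)ds\ge0;
\]
\item[(iii)] for every $t\in(0,T]$, the law of $X^f(t)$ given $\tau^f>t$ is less dispersed than the law of $X(t)$ given $\tau>t$.
\end{itemize}
\end{thm}

Finitely many integrable functions always have an integrable envelope. Hence no assumption is needed in the next statement.

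\begin{thm}\label{convex}
Let $f_0,f_1\in L^1(0,T)$. For every $\theta\in[0,1]$ there is a unique $f_\theta\in L^1(0,T)$ such that
\[
\mu^{f_\theta}=(1-\theta)\mu^{f_0}+\theta\mu^{f_1}.
\]
The map $\theta\mapsto f_\theta$ is continuous in $L^1(0,T)$, and
\begin{equation}\label{convineq}
f_\theta\, g^{f_\theta}\le(1-\theta)f_0\,g^{f_0}+\theta f_1\,g^{f_1}\qquad\text{a.e.}
\end{equation}
In particular $f_\theta\le\max\{f_0,f_1\}$, and the set
\[
\{\mu^f: f\in L^1(0,T),\ f\le\overline f\ \text{a.e.}\}
\]
is convex for every measurable $\overline f:(0,T)\to(-\infty,+\infty]$.
\end{thm}

In the rest of this section $c$ is a random regular boundary, $Q=\E[Q_c]$, and $b$ is the deterministic boundary with $Q_b=Q$ given by Theorem \ref{EJ}. The proof has four parts:
\begin{itemize}
\item in Subsection \ref{Sec.3.2} we compare the paths that survive $b$ with those that survive $c$;
\item in Subsection \ref{Sec.3.3} we deduce that $b$ is continuous and of locally bounded variation;
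\item in Subsection \ref{Sec.3.4} we exclude a singular part;
\item in Subsection \ref{Sec.3.5} we bound $b'$ and conclude.
\end{itemize}

\subsection{A comparison principle}\label{Sec.3.2}

\begin{defn}
Let $U_0,U:\R\to[0,1]$ be nondecreasing, where $U_0$ is deterministic and $U$ depends measurably on $c$. We write $U_0\preceq U$ if, for every real random variable $\xi$ that is a function of $c$, every $x\in\R$ and every $y\ge0$,
\begin{equation}\label{order}
\E[U(\xi)]<U_0(x)\quad\Longrightarrow\quad\E[U(\xi+y)]\le U_0(x+y).
\end{equation}
\end{defn}

\begin{lem}\label{steps}
Suppose that $U_0\preceq U$.
\begin{itemize}
\item[(a)] For $r>0$ we have $U_0*p(r,\cdot)\preceq U*p(r,\cdot)$.
\item[(b)] Let $\zeta$ be a real function of $c$ and let $\zeta_0\in\R$ satisfy $U_0(\zeta_0)=\E[U(\zeta)]$. Then $U_0(\cdot\wedge\zeta_0)\preceq U(\cdot\wedge\zeta)$.
\end{itemize}
\end{lem}

\begin{proof}
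(a) Fix $\xi$ and $x$. Put $\psi(w)=\E[U(\xi+w)]-U_0(x+w)$ and $\Psi=\psi*p(r,\cdot)$. We must show that $\Psi(0)<0$ implies $\Psi(y)\le0$ for $y\ge0$. Let $w_0=\inf\{w:\psi(w)<0\}$. Then $\psi\ge0$ on $(-\infty,w_0)$ and, by \eqref{order}, $\psi\le0$ on $(w_0,+\infty)$. The claim is immediate if $w_0$ is infinite. Otherwise
\[
\frac{\Psi(y)}{p(r,y-w_0)}=\int_\R\psi(w)\exp\Big(\frac{(w-w_0)(2y-w-w_0)}{2r}\Big)dw.
\]
For every $w$ the integrand is nonincreasing in $y$, and the claim follows.

(b) Suppose that $\E[U(\xi\wedge\zeta)]<U_0(x\wedge\zeta_0)$. Applying \eqref{order} to the random variable $\xi\wedge\zeta$, we get
\[
\E[U((\xi+y)\wedge\zeta)]\le\E[U((\xi\wedge\zeta)+y)]\le U_0((x\wedge\zeta_0)+y)\le U_0(x+y).
\]
The first member is also at most $\E[U(\zeta)]=U_0(\zeta_0)$. Hence it is at most $U_0((x+y)\wedge\zeta_0)$.
\end{proof}

Let $t_k=k2^{-n}$. Let $c_n$ be equal to $c$ at the times $t_k$, $k\ge1$, and to $+\infty$ elsewhere, and put $Q_n=\E[Q_{c_n}]$. We have $0<Q_n(t_k)<Q_n(t_{k-1})$. Hence we can choose real numbers $b_n(t_1),b_n(t_2),\dots$ one after the other so that the boundary $b_n$, equal to $+\infty$ off the grid, satisfies $Q_{b_n}=Q_n$. We set $b_n(0)=c_n(0)=d$.

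\begin{prop}\label{comparison}
For every $t>0$ we have $U_b(t,\cdot)\preceq U_c(t,\cdot)$. If $b(t)<+\infty$, then
\begin{equation}\label{C}
\E[V_c(t,y)]\le V_b(t,y)\qquad\text{for all }y\ge0.
\end{equation}
Inequality \eqref{C} also holds for $c_n$ and $b_n$ at the times $t_k$, $k\ge0$.
\end{prop}

\begin{proof}
At time $0$ both $U_{b_n}$ and $U_{c_n}$ equal $1_{[0,+\infty)}$. Then \eqref{order} holds, because its premise forces $x\ge0$. Between grid times both functions evolve by Gaussian convolution. At time $t_k$ they are truncated as in Lemma \ref{steps}(b), with $\zeta=c(t_k)$ and $\zeta_0=b_n(t_k)$. By induction, $U_{b_n}(t,\cdot)\preceq U_{c_n}(t,\cdot)$ for all $t$.

By \eqref{notouch} and the continuity of $c$, we have $U_{c_n}(t,x)\to U_c(t,x)$ for all $x$, and $Q_n(t)\to Q(t)$. The second convergence is locally uniform, since the $Q_n$ are monotone and $Q$ is continuous. Thus $U_{b_n}\to U_b$ by \eqref{lip}. The premise of \eqref{order} is a strict inequality, so the implication passes to the limit.

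Suppose that \eqref{C} fails, that is, $\E[U_c(t,c(t)-y)]<U_b(t,b(t)-y)$. By continuity we may replace $b(t)$ by $b(t)-\varepsilon$ in this inequality, for some $\varepsilon>0$. Then \eqref{order} and Theorem \ref{EJ} give
\[
Q(t)=\E[U_c(t,c(t))]\le U_b(t,b(t)-\varepsilon)<Q(t),
\]
a contradiction. The same argument applies to $c_n$ and $b_n$ at $t_k$ for $k\ge1$, while for $k=0$ there is equality.
\end{proof}

\subsection{Bounded variation of the boundary}\label{Sec.3.3}

This step needs only a one-sided assumption.

\begin{prop}\label{BV}
Let $H$ be deterministic, continuous and nondecreasing, with $H(0)=0$. If $c+H$ is almost surely nondecreasing, then $b$ is regular and $b+H$ is nondecreasing.
\end{prop}

\begin{proof}
Fix $n$ and $k\ge0$. For a function $F$ write $\delta F=F(t_{k+1})-F(t_k)$. We compute $Q_n(t_k)-Q_n(t_{k+1})$ in two ways, and then use $\delta c\ge-\delta H$ and \eqref{C}:
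\begin{align*}
\int\bPhi\big(2^{n/2}(y+\delta b_n)\big)V_{b_n}(t_k,dy)
&=\E\int\bPhi\big(2^{n/2}(y+\delta c)\big)V_{c_n}(t_k,dy)\\
&\le\int\bPhi\big(2^{n/2}(y-\delta H)\big)V_{b_n}(t_k,dy).
\end{align*}
Hence $\delta b_n\ge-\delta H$. The step function $\beta_n$, equal to $b_n(t_k)+H(t_k)$ on $[t_k,t_{k+1})$, is therefore nondecreasing, with $\beta_n(0)=d$.

By Helly's theorem, a subsequence converges to a nondecreasing function $\beta$ with values in $[d,+\infty]$, at all its continuity points. We take $\beta$ left-continuous, with $\beta(0)=d$. Then $\gamma=\beta-H$ is lower semicontinuous on $[0,+\infty)$. We claim that $\gamma=b$. Fix $t>0$ and a path of $B$.

Suppose that $\max_{[0,t]}(B-\gamma)>0$. By left-continuity, $B(s)>\gamma(s)$ at some continuity point $s<t$ of $\beta$. Looking at the last grid time not exceeding $s$, we get $\tau_{b_n}\le t$ for large $n$.

Suppose instead that $\tau_{b_n}\le t$ for infinitely many $n$, and let $s$ be a limit point of these times. By monotonicity and left-continuity, $\liminf\beta_n(s_n)\ge\beta(s)$ whenever $s_n\to s$. Hence $B(s)\ge\gamma(s)$.

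Together with \eqref{notouch}, these two facts give $Q_{b_n}(t)\to Q_\gamma(t)$. Thus $Q_\gamma=Q$, and $\gamma=b$ by uniqueness. Since $Q$ is strictly decreasing, $\beta$ is finite.

It remains to exclude a jump $\beta(s+)-\beta(s)=4\varepsilon>0$ at some $s\ge0$. Put $y_0=d$ if $s=0$, and $y_0=0$ otherwise. On $\{\tau_b>s\}$ we have $b(s)-B(s)\ge y_0$. Hence, for small $r$,
\[
Q(s)-Q(s+r)\le2\bPhi\big((y_0+2\varepsilon)/\sqrt r\big).
\]
On the other hand, for some $r_1>0$ the event
\[
\{\tau_c>s,\ c(s+r)-B(s)\le y_0+\varepsilon\text{ for all }r\le r_1\}
\]
has positive probability. Hence $Q(s)-Q(s+r)\ge\kappa\bPhi((y_0+\varepsilon)/\sqrt r)$ for $r\le r_1$. The two bounds are incompatible as $r\to0$.
\end{proof}

With $H=0$ we obtain, in particular, that any mixture of Brownian first passage laws through continuous nondecreasing boundaries starting at $d$ is again a law of this kind.

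\subsection{Absolute continuity of the boundary}\label{Sec.3.4}

At this point the input is only known to be a measure, which could have a negative singular part. We exclude this by a local analysis of Fortet's equation.

\begin{prop}\label{AC}
Suppose that, almost surely, $c$ is locally absolutely continuous and $|c'|\le\widehat h$, where $\widehat h\in L^1(0,+\infty)$ is deterministic. Then $b$ is regular and locally absolutely continuous.
\end{prop}

\begin{proof}
Let $H(t)=\int_0^t\widehat h(s)ds$. By Proposition \ref{BV}, $b$ is regular and $\beta=b+H$ is continuous and nondecreasing. Suppose that $d\beta$ has a nonzero singular part. Then there is a time $t>0$ at which $D(r):=\beta(t)-\beta(t-r)$ satisfies
\begin{equation}\label{singular}
\lim_{r\downarrow0}\frac{r+H(t)-H(t-r)}{D(r)}=0.
\end{equation}
Indeed, let $G(s)=s+H(s)$ and $J=G+\beta$. The Lipschitz function $G\circ J^{-1}$ has derivative zero almost everywhere on the image under $J$ of a Lebesgue null set that carries the singular part, and this image has positive measure.

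Fix such a $t$. Choose $r_0\in(0,t)$ so that, for $0<r\le r_0$, we have $D(r)>0$ and
\begin{equation}\label{incr}
\tfrac34D(r)\le\Delta_b(r)\le D(r),\qquad|\Delta_c(r)|\le\tfrac14D(r)\quad\text{a.s.}
\end{equation}
Write $m=m_b=\E[m_c]$. In this proof the constants may depend on $t$, and integrals in $r$ are over $(0,r_0]$ unless otherwise indicated. We show that $D(r)/r$ is bounded, which contradicts \eqref{singular}.

\medskip\noindent
\emph{Step 1: $V_b(t,y)\ge\kappa y^2$ for small $y$.}
For a regular boundary $\gamma$, the number $V_\gamma(t,y)$ is the Wiener measure of
\[
K_\gamma=\{w:\ w<\gamma\text{ on }[0,t],\ w(t)\ge\gamma(t)-y\}.
\]
Take $\gamma=2c-b$, which is regular. Then $\frac12K_\gamma+\frac12K_b\subset K_c$. The Wiener measure is log-concave \cite{Borell}: the measure of the half-sum of two Borel sets is at least the geometric mean of their measures. (Log-concavity was used for integrate-and-fire likelihoods in \cite{PPS}.) Together with \eqref{C}, this gives
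\[
V_b(t,y)\ge\E[V_c(t,y)]\ge V_b(t,y)^{1/2}\,\E\big[V_\gamma(t,y)^{1/2}\big].
\]
By \eqref{incr}, $\Delta_\gamma\le0$ on $(0,r_0]$. We divide by $yV_b(t,y)^{1/2}$ and conclude by Lemma \ref{lines}(a) and Fatou's lemma.

\medskip\noindent
\emph{Step 2: $D(r)\le C\sqrt r$.}
The density of $B(t-r_0)$ is bounded. Reversing time on $[t-r_0,t]$, we get, for almost every $y>0$,
\[
v_b(y)\le C\,\bP\big(y+B(r)>\Delta_b(r)\text{ for all }r\le r_0\big).
\]
Let $\ell\le r_0/2$. We have $\Delta_b\ge0$, and a Brownian motion started at $w>0$ stays positive for a time $r_0/2$ with probability at most $Cw$. Hence
\[
v_b(y)\le C\,\E\big[y+B(\ell);\ y+B>0\text{ on }[0,\ell],\ y+B(\ell)>\Delta_b(\ell)\big].
\]
The last expectation equals $y\,\bP(R(\ell)>\Delta_b(\ell))$, where $R$ is a three-dimensional Bessel process started at $y$. Since $\E[R(\ell)^2]=y^2+3\ell$, we obtain
\[
V_b(t,y)\le Cy^2(y^2+3\ell)/\Delta_b(\ell)^2.
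\]
Letting $y\to0$ and using Step 1, we get $\Delta_b(\ell)^2\le C\ell$. The claim follows from \eqref{incr}.

\medskip\noindent
\emph{Step 3: $m((0,r])\le Cr$, and the measure $\lambda(dr)=D(r)r^{-3/2}m(dr)$ is finite on $(0,r_0]$.}
For regular $\gamma$ we write \eqref{fortet} as
\begin{equation}\label{local}
v_\gamma(-y)=\varphi_\gamma(y)-\int p(r,\Delta_\gamma(r)+y)\,m_\gamma(dr),\qquad y\ne0.
\end{equation}
Here $\varphi_\gamma$ collects the first term of \eqref{fortet} and the integral over $(r_0,t)$. It is smooth, and its derivatives are bounded uniformly in $\gamma$. Thus
\begin{equation}\label{master}
\int p(r,\Delta_\gamma(r)+y)\,m_\gamma(dr)=\varphi_\gamma(y),\qquad y>0.
\end{equation}
For $\gamma=b$ this extends to $y=0$ by monotone convergence. Subtract the identities at $0$ and at $y$. Since $p(r,\Delta_b(r))\ge\kappa r^{-1/2}$ by Step 2, we get
\[
\int r^{-1/2}\Big[1-\exp\Big(-\frac{y\Delta_b(r)}r-\frac{y^2}{2r}\Big)\Big]m(dr)\le Cy.
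\]
The integrand is nonnegative. Restricting to $r\le y^2$ gives $m((0,y^2])\le Cy^2$. Dividing by $y$ and using Fatou's lemma shows that $\lambda$ is finite.

\medskip\noindent
\emph{Step 4: there is $\Lambda>1$ such that $m([\ell,\Lambda\ell])\ge\kappa\ell$ for small $\ell$.}
Combining \eqref{local} at $-y$ with \eqref{master} at $0$ and at $y$, we find
\begin{align*}
v_b(y)&\le Cy^2+\int\big[2p(r,\Delta_b)-p(r,\Delta_b+y)-p(r,\Delta_b-y)\big]m(dr)\\
&\le Cy^2+C\int\min\{r^{-1/2},y^2r^{-3/2}\}\,m(dr).
\end{align*}
The last member is nondecreasing in $y$. By Step 1 it is therefore at least $\kappa y$ for small $y$. Split the integral at $y^2/L$ and $Ly^2$, where $L>1$. By Step 3 and \eqref{dyadic},
\[
\kappa y\le Cy^2+CL^{-1/2}y+CL^{1/2}y^{-1}m([y^2/L,Ly^2]),
\]
with $C$ independent of $L$. We choose $L$ large and put $\Lambda=L^2$.

\medskip\noindent
\emph{Step 5: conclusion.}
By Step 3, $r^{-1/2}$ is integrable with respect to $m=\E[m_c]$. Hence, by dominated convergence, the expectation of \eqref{master} for $\gamma=c$ also holds at $y=0$. Put
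\[
k_r(x)=p(r,x)-2p(r,x+y)+p(r,x+2y).
\]
Take second differences in \eqref{master}, for $b$ and for $c$, and subtract. Since $m_b=\E[m_c]$, we obtain
\begin{equation}\label{second}
\E\int\big[k_r(\Delta_b(r))-k_r(\Delta_c(r))\big]m_c(dr)\le Cy^2.
\end{equation}
Now
\[
k_r'(0)=\frac{2y}r\big[p(r,y)-p(r,2y)\big]\ge0,\qquad\sup_\R|k_r''|\le C\min\{r^{-3/2},y^2r^{-5/2}\}.
\]
By \eqref{incr}, $\Delta_b-\Delta_c\ge D/2$ and $|\Delta_b|,|\Delta_c|\le D$. Taylor's formula in \eqref{second} then gives
\[
\int D(r)k_r'(0)\,m(dr)\le Cy^2+C\int D(r)^2\min\{r^{-3/2},y^2r^{-5/2}\}\,m(dr).
\]
Put $\ell=y^2$. For $r\in[\ell,\Lambda\ell]$ we have $k_r'(0)\ge\kappa/\ell$. By Step 4 and the monotonicity of $D$, the left-hand side is at least $\kappa D(\ell)$ for small $\ell$. Therefore
\[
\kappa D(\ell)\le C\ell+CD(\ell)\lambda((0,\ell])+C\ell\int_{(\ell,r_0]}\frac{D(r)}r\,\lambda(dr).
\]
Choose a small $r_1$ with $C\lambda((0,r_1])\le\kappa/4$. Then, for $\ell\le r_1$,
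\[
\frac{D(\ell)}\ell\le C'+\frac12\sup_{r\in[\ell,r_1]}\frac{D(r)}r,
\]
where $C'$ does not depend on $\ell$. Taking the supremum over $[\ell,r_1]$, we get $D(\ell)/\ell\le2C'$. This contradicts \eqref{singular}.
\end{proof}

\subsection{Bounds on the input}\label{Sec.3.5}

The slope of a boundary appears in the third-order term of $V_\gamma(t,y)$ as $y\to0$. To see this, we remove the singularity of the kernel in \eqref{fortet} by the device of \cite{BNR}.

\begin{lem}\label{expansion}
Let $\gamma$ be regular and differentiable at $t>0$, and suppose that $|\gamma(s)-\gamma(t)|\le M|s-t|$ for $s\in[0,t+1]$. Then there is a number $g_\gamma>0$ such that, as $\varepsilon,y\downarrow0$,
\begin{align*}
Q_\gamma(t)-Q_\gamma(t+\varepsilon)&=g_\gamma\varepsilon+O(\varepsilon^{3/2}),\\
V_\gamma(t,y)&=g_\gamma y^2+\tfrac23g_\gamma\gamma'(t)y^3+o(y^3).
\end{align*}
Moreover $g_\gamma\le C$ and $|V_\gamma(t,y)-g_\gamma y^2|\le Cy^3$ for all $y\ge0$. The constant $C$, and the one in $O(\varepsilon^{3/2})$ for $\varepsilon\le1$, depend only on $d,t,M$.
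\end{lem}

\begin{proof}
Put $\alpha=\gamma'(t)$, $q_0=\gamma(t)/t-\alpha$ and $q(r)=\Delta_\gamma(r)/r-\alpha$. Then $|q|\le2M$ and $q(0+)=0$. For $y>0$ we have $v_\gamma(-y)=0$, so \eqref{fortet} gives
\begin{align*}
e^{-\alpha y}v_\gamma(y)&=e^{-\alpha y}v_\gamma(y)-e^{\alpha y}v_\gamma(-y)\\
&=2p(t,\gamma(t))e^{-y^2/(2t)}\sinh(yq_0)\\
&\quad-2\int p(r,\Delta_\gamma(r))e^{-y^2/(2r)}\sinh(yq(r))\,m_\gamma(dr).
\end{align*}
Define
\[
g_\gamma=p(t,\gamma(t))q_0-\int p(r,\Delta_\gamma(r))q(r)\,m_\gamma(dr).
\]
By Lemma \ref{lines}(b) and \eqref{dyadic}, we have $|g_\gamma|\le C$ and, for $y\le1$,
\[
|e^{-\alpha y}v_\gamma(y)-2g_\gamma y|\le Cy^3+Cy\int r^{-1/2}\min\{1,y^2/r\}|q(r)|\,m_\gamma(dr).
\]
By \eqref{dyadic} the right-hand side is at most $Cy^2$, and it is $o(y^2)$ because $q(0+)=0$. Integrating in $y$ gives the statements on $V_\gamma$; for $y\ge1$ the uniform bound is trivial. Lemma \ref{lines}(a) shows that $g_\gamma>0$.

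Finally, let $B^*$ be the maximum of a Brownian motion on $[0,\varepsilon]$. By the Markov property,
\[
\E\big[V_\gamma(t,(B^*-M\varepsilon)^+)\big]\le Q_\gamma(t)-Q_\gamma(t+\varepsilon)\le\E\big[V_\gamma(t,B^*+M\varepsilon)\big].
\]
Since $\E[(B^*)^2]=\varepsilon$, both bounds equal $g_\gamma\varepsilon+O(\varepsilon^{3/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $c=\gamma_z$, extended as a constant after $\rho(T)$. By \eqref{red2}, it satisfies the assumption of Proposition \ref{AC}. Hence $b=\gamma_f$ on $[0,\rho(T)]$ for some $f\in L^1(0,T)$, and $\mu^f=\mu$.

If two inputs give the same law, extend their boundaries by $+\infty$ after $\rho(T)$. The extensions have the same survival function, so they coincide by Theorem \ref{EJ}. This proves uniqueness.

(i) Almost every $t>0$ has the following properties: it is a Lebesgue point of $\widehat h+|b'|$, the function $b$ is differentiable at $t$, and, by Fubini's theorem, $c$ is almost surely differentiable at $t$. At such a time Lemma \ref{expansion} applies to $b$ and to $c$ with one deterministic constant $M$. Its first expansion gives $g_b=\E[g_c]$. By the second expansion, dominated convergence and \eqref{C},
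\[
0\le V_b(t,y)-\E[V_c(t,y)]=\tfrac23\big(g_b\,b'(t)-\E[g_c\,c'(t)]\big)y^3+o(y^3).
\]
Hence $g_b\,b'(t)\ge\E[g_c\,c'(t)]$. The time change multiplies all the derivatives $g_\gamma$ by the same factor $\rho'$, so (i) follows from \eqref{red2}.

(ii) For a regular, locally absolutely continuous $\gamma$, optional stopping gives
\[
\int y\,V_\gamma(t,dy)=\E\big[\gamma(t\wedge\tau_\gamma)-B(t\wedge\tau_\gamma)\big]=d+\int_0^t\gamma'(s)Q_\gamma(s)ds.
\]
The measures $V_b(t,dy)$ and $\E[V_c(t,dy)]$ have the same mass. By \eqref{C} the first has the smaller first moment. Thus $\int_0^tb'Q\,ds\le\int_0^t\E[c'Q_c]\,ds$, which is (ii) by \eqref{red2}.

(iii) Let $q_1$ and $q_2$ be the quantile functions of $B(t)-b(t)$ given $\tau_b>t$ and of $B(t)-c(t)$ given $\tau_c>t$. Both laws are continuous, with support $(-\infty,0]$. For $0<u<u'<1$ and $\varepsilon>0$, apply Proposition \ref{comparison} with
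\[
\xi=c(t)+q_2(u),\qquad x=b(t)+q_1(u)+\varepsilon,\qquad y=q_2(u')-q_2(u).
\]
We get $q_1(u')\le q_1(u)+\varepsilon+y$. Hence $q_2-q_1$ is nondecreasing, and (iii) follows from \eqref{red1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{convex}]
Let $z_\theta$ equal $f_1$ with probability $\theta$ and $f_0$ otherwise. Apply Theorem \ref{main} with $h=\max\{|f_0|,|f_1|\}$. This gives all the statements except continuity.

Put $P_\theta(s)=\bP(\tau^{f_\theta}>s)=(1-\theta)P_0(s)+\theta P_1(s)$. This function is bounded below by a positive constant on $[0,T]$, uniformly in $\theta$. By (i) and (ii),
\[
\int_0^Te^{-A}P_\theta\,|z_\theta^*-f_\theta|\,ds\le\int_0^Te^{-A}\big[P_\theta z_\theta^*-(1-\theta)P_0f_0-\theta P_1f_1\big]ds.
\]
Since $g^{f_0}>0$ almost everywhere, \eqref{sta} shows that $z_\theta^*\to f_0$ almost everywhere as $\theta\to0$. Also $|z_\theta^*|\le h$. By dominated convergence, the right-hand side tends to $0$ and $f_\theta\to f_0$ in $L^1(0,T)$.

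For continuity at a general $\theta_0$, apply this result to the pairs $(f_{\theta_0},f_1)$ and $(f_{\theta_0},f_0)$, and use uniqueness.
\end{proof}

\section{Examples}\label{Sec.4}

In the first two examples we take $a=0$, $\sigma=1$, $x_0=0$ and $S\equiv1$. Then $B=W$ and $\gamma_f(t)=1-\int_0^tf(s)ds$.

\subsection{A drift with a non-integrable envelope}

In this setting the integrability condition of Theorem \ref{main} is necessary among nonincreasing envelopes.

\begin{thm}\label{sharp}
Let $T=1$ and let $h:(0,1]\to(0,+\infty)$ be nonincreasing, with $\int_0^1h(t)dt=+\infty$. There is a stochastic drift $z$ with $|z|\le h$ such that $\mu\ne\mu^f$ for every $f\in L^1(0,1)$. For every $\varepsilon>0$, the function $h$ and the drift $z$ can be chosen so that $\int_0^1z(t)^2dt\le\varepsilon$ almost surely.
\end{thm}

\begin{proof}
For $k\ge10$ put
\[
L=2^{-k},\qquad\delta=32kL\le\tfrac12,\qquad v=\min\{h(2L),1/(2L)\},\qquad w=\delta/v.
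\]
By Cauchy's condensation test, $\sum_kLv=+\infty$. Call $k$ \emph{active} if $w\le L/8$. For the other $k$ we have $Lv<256k2^{-k}$, so the sum over the active $k$ also diverges.

For an active $k$, place $J=\lfloor L/(8w)\rfloor$ consecutive cells of length $4w$ in $[3L/2,2L]$. We have $L/(16w)\le J\le2^k$. For each cell $[x,x+4w]$ let
\[
z=v1_{(x,x+w)}-v1_{(x+w,x+2w)}\qquad\text{with probability }4^{-k}.
\]
With the remaining probability let $z=0$. Then $|z|\le h$. The boundary $\gamma_z$ equals $1$, except for a dip of depth $\delta$ in the first half of the chosen cell.

Put $G(t)=\bP(\tau\le t)$, and let $x$ be an endpoint of a cell of generation $k$. Every dip that begins before $x$ ends by time $x-2w$ and has depth at most $\delta$. Since $w\ge2L\delta\ge x\delta$, we have $(1-\delta)^2x\ge x-2w$. By the reflection principle,
\begin{equation}\label{Gupper}
G(x)\le2\bPhi\Big(\frac1{\sqrt x}\Big)+2\bPhi\Big(\frac{1-\delta}{\sqrt{x-2w}}\Big)\le4\bPhi\Big(\frac1{\sqrt x}\Big).
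\end{equation}
A shift in the Gaussian integral gives, for $s\le2L$, $\eta\ge0$ and $u-\eta/2\ge1/2$,
\begin{equation}\label{shift}
\bPhi\Big(\frac{u-\eta}{\sqrt s}\Big)\ge e^{\eta(u-\eta/2)/s}\,\bPhi\Big(\frac u{\sqrt s}\Big)\ge e^{\eta/(4L)}\,\bPhi\Big(\frac u{\sqrt s}\Big).
\end{equation}

Suppose that $\mu=\mu^f$, and put $b=\gamma_f$. Then $G(x)\ge\bPhi(b(x)/\sqrt x)$. By \eqref{Gupper} and \eqref{shift}, with $u=1$ and $\eta=\delta/4$, we get $b(x)\ge1-\delta/4$, because $e^{2k}>4$.

Now let $x$ be the left endpoint of a cell and put $s=x+w$. The dip in this cell gives
\[
G(s)\ge4^{-k}\,\bPhi\Big(\frac{1-\delta}{\sqrt s}\Big)\ge4^{-k}e^{4k}\,\bPhi\Big(\frac{1-\delta/2}{\sqrt s}\Big)>6\,\bPhi\Big(\frac{1-\delta/2}{\sqrt s}\Big).
\]
If we had $b\ge1-\delta/2$ on $[x,s]$, then \eqref{Gupper} would give
\[
G(s)\le G(x)+2\bPhi\Big(\frac{1-\delta/2}{\sqrt s}\Big)\le6\,\bPhi\Big(\frac{1-\delta/2}{\sqrt s}\Big),
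\]
which is impossible. Hence $b$ varies by at least $\delta/4$ on every cell. Generation $k$ contributes at least $J\delta/4\ge Lv/64$ to $\int_0^1|f(t)|dt$. This integral is therefore infinite, a contradiction.

For the last statement take $h(t)=\varepsilon/(32\,t\log_2(4/t))$. On a cell of generation $k$ we have $\int z^2dt=2\delta v\le64kLh(2L)\le\varepsilon$.
\end{proof}

\subsection{A constraint from below}

The laws generated by nonnegative inputs do not form a convex set. Take $T=2$, $f_0=0$ and $f_1=1_{(0,1)}$. Let $c$ equal $\gamma_{f_0}$ or $\gamma_{f_1}$ with probability $1/2$ each, and let $b=\gamma_{f_{1/2}}$.

Suppose that $f_{1/2}\ge0$. Then $f_{1/2}=0$ on $(1,2)$ by Theorem \ref{convex}. Hence the measures $V_b(1,dy)$ and $\E[V_c(1,dy)]$ give the same integral to $2\bPhi(y/\sqrt r)$ for $r<1$, and by analyticity for all $r>0$. Taking Laplace transforms in $r$, they give the same integral to $e^{-y\sqrt{2s}}$ for all $s>0$. Thus they coincide.

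However, a Brownian bridge whose endpoint tends to $-\infty$ avoids a regular boundary with probability tending to $1$. As $y\to+\infty$, the two masses of $(y,+\infty)$ are therefore asymptotic to $\bPhi(y-b(1))$ and $\frac12\bPhi(y-1)$. Their ratio tends to $0$, $2$ or $+\infty$, a contradiction.

\subsection{Unbounded drifts}

We return to general $a,\sigma,x_0,S$. The Poisson and Gaussian drifts of \cite{ADKP} have no deterministic envelope, so Theorem \ref{main} does not apply to them directly. It applies to the drift that equals $z$ on the event $\{\sup_{[0,T]}|z|\le K\}$ and $0$ otherwise. This gives an input $f\le K$ with
\[
\sup_E|\mu^f(E)-\mu(E)|\le\bP\Big(\sup_{[0,T]}|z|>K\Big),
\]
where $E$ ranges over the Borel sets. For a Poisson process of rate $\nu$ and an integer $K$, the right-hand side is at most $(\nu T)^{K+1}/(K+1)!$.

\section{A neuron in a network and the control of its firing time}\label{Sec.5}

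\subsection{The embedded neuron}

In \cite[Section 5]{ADKP} a leaky integrate-and-fire neuron receives the first spikes of $M$ other neurons. Its potential solves \eqref{sde} with a constant $a<0$ and
\[
z(t)=\sum_{i=1}^M\beta_ie^{-\lambda(t-\mathcal T_i)}1_{\{t\ge\mathcal T_i\}},
\]
where $\lambda>0$, the $\mathcal T_i$ are the presynaptic firing times and the $\beta_i$ are random amplitudes.

Suppose that the vector $(\beta_i,\mathcal T_i)_{i\le M}$ is independent of $W$, and that $|\beta_i|\le\overline\beta$ for a constant $\overline\beta$, as in the simulations of \cite{ADKP}. Then Theorem \ref{main} applies with $h=M\overline\beta$, whatever the joint law of this vector. Thus the network can be replaced by a unique deterministic current $f$ with no error in the law of the first firing time on $[0,T]$. This current satisfies $f\le z^*\le M\overline\beta$.

\subsection{Optimal inputs}

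The design of a current that produces a spike at a desired time is studied in \cite{APYP} and \cite{IDL}. For the noisy threshold model, the open-loop problem is treated in \cite{IDL} by a maximum principle, which is a necessary condition. When the cost depends only on the firing law and the amplitude is constrained only from above, the problem has a hidden convexity.

\begin{cor}\label{control}
Let $\overline f:(0,T)\to(-\infty,+\infty]$ be measurable, and let $\mathcal K$ be a convex functional, with values in $(-\infty,+\infty]$, on the probability measures on $[0,T]\cup\{+\infty\}$. Consider
\[
\mathcal J[f]=\mathcal K(\mu^f)\qquad\text{on}\qquad\mathcal A=\{f\in L^1(0,T):f\le\overline f\text{ a.e.}\}.
\]
Every local minimizer of $\mathcal J$ on $\mathcal A$ for the $L^1$ norm, with finite cost, is a global minimizer. If $\mathcal K$ is strictly convex, there is at most one such minimizer.
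\end{cor}

\begin{proof}
Let $f_0,f_1\in\mathcal A$ with $\mathcal J[f_1]<\mathcal J[f_0]<+\infty$. By Theorem \ref{convex}, $f_\theta\in\mathcal A$ and
\[
\mathcal J[f_\theta]\le(1-\theta)\mathcal J[f_0]+\theta\mathcal J[f_1]<\mathcal J[f_0]\qquad\text{for }\theta\in(0,1].
\]
Since $f_\theta\to f_0$ in $L^1(0,T)$, the input $f_0$ is not a local minimizer. If $\mathcal K$ is strictly convex, two minimizers must have the same law, and then they coincide by Theorem \ref{main}.
\end{proof}

The corollary covers the timing error $\E[(\tau^f\wedge T-t_0)^2]$, the total variation distance or the relative entropy from a target law, and the negative log-likelihood of independent firing times recorded in bins. The target may be the first passage law generated by an arbitrary stochastic drift. The corollary does not assert that a minimizer exists, and it does not cover an additional energy penalty on $f$.

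\section{Concluding remarks}\label{Sec.6}

The OU class was proposed in \cite{ADKP} as a source of approximations for a process with stochastic drift. For the first passage law, and for independent drifts with an integrable envelope, we have shown that it contains an exact substitute. The substitute is controlled by two conditional means of the drift. The mean over the paths that fire bounds it from above pointwise, and the mean over the paths that survive bounds it from below in an integrated sense.

Theorem \ref{sharp} shows that the envelope cannot be replaced by a bound on the $L^2$ norm of the drift. The obstruction built there is located at the initial time, and we have not studied whether it can occur at later times. Our results also concern a single passage. It is natural to ask whether the comparison principle has an analogue for the whole spike train of a neuron with reset.

\end{document}
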